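# Transition times in binary-choice games on networks: when activity spillover changes the Arrhenius exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transitions between metastable equilibria are studied in an Ising game where each of $N$ agents has its own activity rate, raised by the strategy flips of its neighbors in a spillover network. The games are coordination games with logit noise, finitely many communities, diverging interaction degrees and nondegenerate equilibria. The memory kernel is any bounded non-increasing function of mass less than 2 (the calm regime). It is proved that if the largest normalized spillover weight tends to zero, the transition time is $e^{N\Delta+o(N)}$, where $\Delta$ is the free-energy barrier of the game without spillover. The geometry of the spillover network is arbitrary. Conversely, for undirected regular spillover networks of bounded degree and any nonzero kernel, some game of the same class has $\Delta>0$ and yet makes the transition in bounded time with probability bounded away from zero. Undirected regular networks therefore preserve the exponent in all these games if and only if their degree diverges. For a common activity rate, the formula of Antonov, Leonidov and Semenov for the ratio of transition times is proved as a limit in probability, in both the calm and the excited regime.

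## 1. Introduction

A population that coordinates on one of two options under logit noise evolves like a ferromagnet under Glauber dynamics [1, 2]. Its stable equilibria are local minima of a free energy. The time needed to leave one of them obeys the Arrhenius law: it is exponential in the population size, and the exponent is the free-energy barrier. For agents acting at Poisson times, precise forms of this law are known on Erdős–Rényi and inhomogeneous random graphs [3, 4]. These dynamics satisfy detailed balance.

Economic activity, however, comes in self-excited bursts with long memory [5, 6]. Antonov, Leonidov and Semenov [7] defined a game on a graph in which each strategy flip raises the rate at which the neighbors reconsider their choices. They analyzed the complete graph with an exponential kernel and found that transitions within a fixed time become exponentially more likely. In [8] they argued, from a WKB treatment of a Fokker–Planck approximation, that this gain disappears in the infinite time limit. They also proposed a formula for the remaining constant factor, and named other topologies and kernels as open directions.

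On a network there are $N$ different activity rates, each depending on the whole past. There is no finite-dimensional reduction and no known invariant law, so results on non-gradient diffusions [9, 10] and path-dependent diffusions [11] do not apply. Nor is it clear that the barrier should survive. A rule that made agents playing $-1$ revise faster than those playing $+1$ would act as an external field.

The present paper treats coordination games with community structure and diverging interaction degrees. Theorem 1 shows that calm spillover leaves the exponent unchanged on every spillover network whose weights are uniformly small. Theorem 2 shows that if the network returns to a typical agent a non-vanishing echo of its own flips, then arbitrarily weak spillover can defeat an extensive barrier in a suitable game. For undirected regular networks the two cases are complementary. Theorem 3 proves the formula of [8] for a common activity rate.

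The lower bound on the transition time regards spillover as a feedback controller with little information, in the spirit of [12]. It combines Maurey's sampling argument [13] with the spectral profile method [14]. The upper bound uses the classical idea of reversing a relaxation path [15]. Here the reversed path must generate the very rates that drive it, and we obtain it from a fixed point theorem. Theorems 2 and 3 use random time changes [16].

## 2. Model

Agents $i=1,\dots,N$ hold strategies $s_i=\pm1$. They form a fixed number of communities $V_1,\dots,V_k$ with $|V_c|/N\to\alpha_c>0$, and $c(i)$ is the community of $i$. Agent $i$ revises at rate $\lambda_i(t)$ and then chooses $\pm1$ with probability $\frac12(1\pm\tanh h_i)$. It thus flips at rate $\lambda_i\gamma_i$, where
$$\gamma_i(\mathbf s)=\tfrac12[1-s_i\tanh h_i(\mathbf s)],\qquad h_i(\mathbf s)=B_{c(i)}+\sum_jJ_{ij}s_j .\tag{1}$$
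The inverse temperature is absorbed in $J$ and $B$. Let $K_j$ count the flips of agent $j$, and let $K=\sum_jK_j$. Following [7], the activity rates are
$$\lambda_i(t)=\lambda_0+\sum_jA_{ij}\int_{(0,t)}\phi(t-u)\,K_j(du),\qquad\lambda_0>0 .\tag{2}$$

The *spillover network* $A=A^{(N)}$ has nonnegative entries, with row and column sums at most 1. It need not be related to $J$ or to the communities. The kernel $\phi\ge0$ is fixed, bounded, non-increasing and integrable. We put
$$\nu=\int_0^\infty\phi,\qquad\varepsilon_N=\max_{i,j}A_{ij}.$$
Gronwall's inequality excludes explosion and gives
$$E\lambda_i(t)\le\lambda_0e^{\phi(0)t}.\tag{3}$$
The case $\phi=0$ is the *Poisson game*. The model of [8] has $A_{ij}=1/N$ and, in the rescaled units used there, $\nu=2/b$. Its calm regime $b>1$ is exactly $\nu<2$.

For $y\in[-1,1]^N$ let $m(y)\in[-1,1]^k$ be the vector of community averages, and let $\|y\|=N^{-1}\sum|y_i|$. Points of $[-1,1]^k$ carry the maximum norm $|\cdot|$ and are identified with vectors that are constant on communities. Let $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. A game is *admissible* if the following hold.

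* $J$ is symmetric with zero diagonal, $\max|J_{ij}|\to0$, and $|B_{c(i)}|+\sum_j|J_{ij}|\le H$ for a fixed $H$.
* For a symmetric $k\times k$ matrix $\bar J$ with nonnegative entries,
$$\sup_y\|h(y)-\bar h(m(y))\|\to0,\qquad\bar h_c(m)=B_c+\sum_{c'}\bar J_{cc'}\alpha_{c'}m_{c'} .$$
* The free energy
$$F(m)=\sum_c\alpha_c[I(m_c)-B_cm_c]-\tfrac12\sum_{c,c'}\bar J_{cc'}\alpha_c\alpha_{c'}m_cm_{c'}$$
has only nondegenerate critical points, and at least two local minima.

With couplings normalized by the degree, the first two conditions cover complete graphs, regular graphs of degree $d\to\infty$ with nontrivial eigenvalues $o(d)$, and stochastic block models with degrees much larger than $\log N$. Nondegeneracy holds for almost every $B$, by Sard's theorem. The critical points, called *equilibria*, solve $m=\tanh\bar h(m)$ and are finite in number.

Fix a local minimum $m_-$. Let $F^*$ be the infimum of $\max F$ over paths from $m_-$ to another local minimum. The *barrier* is
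$$\Delta=F^*-F(m_-)>0 .$$
The *well* $\mathcal W$ is the component of $\{F<F^*\}$ containing $m_-$. A *target* is a relatively open set $\mathcal U\subset[-1,1]^k$ that contains all other local minima and does not meet $\mathcal W$. The game starts from independent strategies with means given by $m_-$. The *transition time* $\tau$ is the first time that $m(\mathbf s_t)\in\mathcal U$.

**Lemma 1.** *The only equilibrium in $\mathcal W$ is $m_-$. Some equilibrium $z$ with $F(z)=F^*$ lies in the closure both of $\mathcal W$ and of another component of $\{F<F^*\}$.*

*Proof.* The flow $\dot m=\tanh\bar h(m)-m$ strictly decreases $F$ away from equilibria, so each orbit converges to an equilibrium. Since $\bar J\ge0$, the flow preserves the coordinatewise order [17].

Suppose that $\mathcal W$ contains other equilibria, and let $a$ be the one with least $F$. It is not a local minimum, by the definition of $F^*$. The Hessian at $a$ has nonpositive off-diagonal entries, so its lowest eigenvalue, which is negative, has an eigenvector $e\ge0$. For small $\epsilon$, the orbits of $a\pm\epsilon e$ converge to equilibria $a_+\ge a\ge a_-$ in $\mathcal W$ with $F(a_\pm)<F(a)$. Then $a_+=a_-=m_-$, which forces $a=m_-$, a contradiction.

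Each component of $\{F<F^*\}$ contains a local minimum, so there are finitely many components. The set $\{F\le F^*\}$ consists of their closures and possibly some isolated points. Its component through $m_-$ contains a second local minimum, which is outside $\overline{\mathcal W}$. Hence $\overline{\mathcal W}$ meets another of these closures at a point $z$. Both closures are invariant under the flow, so $F=F^*$ along the orbit of $z$. Thus $z$ is an equilibrium. ∎

We record some static facts. Below, $c$ and $C$ are positive constants independent of $N$. The Gibbs measure
$$\pi(\mathbf s)\propto\exp\Big(\tfrac12\mathbf s\cdot J\mathbf s+\sum_iB_{c(i)}s_i\Big)$$
is reversible for each agent's revisions separately. By Stirling's formula it gives each attainable value $m$ the weight $e^{-N[F(m)-\min F]+o(N)}$. Put $\mathcal Z=e^{-N[F(m_-)-\min F]}$, and let $\pi_a$ be the product measure with means $\tanh\bar h(a)$. Then
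$$\pi_a(\mathbf s)\le e^{C\rho N+o(N)}\,\pi(\mathbf s)/\mathcal Z\qquad\text{if }|a-m_-|\le\rho,\ |m(\mathbf s)-m_-|\le\rho .\tag{4}$$
Indeed, $N^{-1}\log\pi_a(\mathbf s)$ and $N^{-1}\log(\pi(\mathbf s)/\mathcal Z)$ are Lipschitz functions of $(a,m(\mathbf s))$ up to $o(1)$, and these functions agree at $(m_-,m_-)$. In particular, after conditioning on an event of probability $1-o(1)$, the initial law is at most $e^{o(N)}\pi/\mathcal Z$.

We also need the free energy of an individual profile,
$$F_N(y)=N^{-1}\Big[\sum_i\big(I(y_i)-B_{c(i)}y_i\big)-\tfrac12y\cdot Jy\Big].$$
These functions are uniformly bounded and equicontinuous in $\|\cdot\|$. Since $I''\ge1$, we have, uniformly,
$$F_N(m)=F(m)+o(1),\qquad F_N(y)\ge F(m(y))+\tfrac12\|y-m(y)\|^2-o(1).\tag{5}$$

## 3. Transition between metastable equilibria

**Theorem 1.** *Let $\nu<2$ and $\varepsilon_N\to0$. For every admissible game, local minimum $m_-$ and target,*
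$$N^{-1}\log\tau\to\Delta\ \text{ in probability},\qquad N^{-1}\log E\tau\to\Delta .$$

**Theorem 2.** *Let $\nu>0$ and $\liminf N^{-1}\sum_{i,j}A_{ij}A_{ji}>0$. There is an admissible game with three communities and exactly two local minima, for which $\mathcal U=\{m_3>0\}$ is a target and*
$$\liminf_{N\to\infty}P(\tau\le T)>0\quad\text{for some fixed }T .$$

By Theorem 1, the Poisson version of the latter game needs time $e^{N\Delta+o(N)}$. Both theorems hold along subsequences of $N$. If $A$ is the normalized adjacency matrix of an undirected $d_N$-regular graph, then $\varepsilon_N=N^{-1}\sum A_{ij}A_{ji}=1/d_N$. This gives the following dichotomy.

**Corollary.** *Let $0<\nu<2$, and let the spillover networks be undirected and $d_N$-regular. The conclusion of Theorem 1 holds for all admissible games if and only if $d_N\to\infty$.*

For the symmetric game of [8], with minima $\pm m_0$, we get $\Delta=\int_{-m_0}^0F'(m)\,dm$. The exponent found there equals $\int_{-m_0}^0\tanh F'(m)\,dm$. It is the exponent of the diffusion approximation and is smaller than that of the game.

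### 3.1 Long-time behavior of the activity

The rates (2) are unbounded, and we must control them over exponentially long times. The underlying fact is that, in the long run, at most half of all revisions produce a flip, however they are scheduled.

**Lemma 2.** *Let $\nu<2$. There are $\theta,C>0$ such that, for any initial configuration and any integrable $g:\mathbb R\to[0,\theta]$ of finite total variation that vanishes at large times,*
$$E\exp\int g\,dK\le\exp\Big(CN\Big[\int g+\mathrm{TV}(g)\Big]\Big).$$

*Proof.* Let $\Psi=-\log\pi$, so that $0\le\Psi\le CN$. A flip of $i$ changes $\Psi$ by $\delta_i=\log\frac{1-\gamma_i}{\gamma_i}$, and $|\delta_i|\le2H$. The inequality $\log x\le x-1$ gives $\gamma_i(1+\delta_i/2)\le\frac12$.

Fix $c_0>\frac12$ with $c_0\nu<1$. For some $w_0>0$ we have $\gamma_i(e^{w(1+\delta_i/2)}-1)\le c_0w$ whenever $0\le w\le w_0$. For a function $w(t)$ with values in this range and vanishing at large times, the exponential supermartingale yields
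$$E\exp\Big(\int w\,dK+\tfrac12\int w\,d\Psi(\mathbf s_t)-c_0\int_0^\infty w\sum_i\lambda_i\,dt\Big)\le1 .$$
Summation by parts gives $|\int w\,d\Psi|\le CN\,\mathrm{TV}(w)$. Put $(\Phi w)(u)=\int_0^\infty\phi(v)w(u+v)\,dv$. By (2),
$$\int_0^\infty w\sum_i\lambda_i\,dt\le N\lambda_0\int w+\int\Phi w\,dK .$$
The operator $\Phi$ multiplies the supremum, the integral and the total variation by at most $\nu$. Take $\theta=w_0(1-c_0\nu)$ and $w=\sum_{n\ge0}(c_0\Phi)^ng$. Then $w-c_0\Phi w=g$, and the claim follows. ∎

Taking $g=\theta\mathbf 1_{(t,t+T]}$, we find for each $T$ an $M$ such that
$$P\big(K(t,t+T]>MN\big)\le e^{-N\Delta}\quad\text{for all }t.\tag{6}$$
Next, let $t_1<\dots<t_n$ have gaps at least 1, and take $g(u)=\theta'\sum_l\phi(t_l-u)\mathbf 1_{u<t_l}$ with $\theta'(\phi(0)+\nu)\le\theta$. This gives
$$E\exp\Big(\theta'\sum_{l=1}^n\sum_i\lambda_i(t_l)\Big)\le e^{CNn},\tag{7}$$
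with $\theta'$ and $C$ independent of $n$ and of the times.

Conditionally on its past at a fixed time $t$, the game continues by the rule (2) with an added known term $R_i(\cdot)\ge0$, the *inherited activity*. Since $\phi$ is non-increasing, $\sum_iR_i\le\sum_i\lambda_i(t)$ at all later times.

### 3.2 Absence of exponential acceleration

A *schedule* is a family of bounded deterministic functions $\ell_i(t)\ge\lambda_0$. Let $P^\ell$ be the law of the game with flip rates $\ell_i\gamma_i$. Every schedule preserves $\pi$. The next lemma replaces the feedback by a schedule at subexponential cost.

**Lemma 3.** *Let $\varepsilon_N\to0$, and fix $T,M,\eta>0$. There is $M'$ such that the following holds for large $N$. For any initial law, any deterministic inherited activity with $\sum_iR_i\le MN$, and any event $G$ determined by the trajectory on $[0,T]$,*
$$P\big(G,\ K(0,T]\le MN\big)\le e^{\eta N}\sup_\ell P^\ell(G).$$
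*The supremum is over schedules with $\sum_i\ell_i\le M'N$, and the initial law is the same on both sides.*

*Proof.* Divide $(0,T]$ into $n$ equal cells. For $u$ in the cell $(u_-,u_+]$ put
$$\bar\phi(t,u)=\mathbf 1_{t>u_-}\,\phi\big((t-u_+)_+\big).$$
This dominates $\mathbf 1_{t>u}\phi(t-u)$, and the difference has integral $\phi(0)T/n$ in $t$.

Fix a trajectory $\omega$ with at most $MN$ flips. Let $\bar\lambda_i\ge\lambda_i$ be its activity rates computed with $\bar\phi$. Retain each flip of $\omega$ independently with probability $p$. Let $Z$ be the array of the numbers of retained flips, indexed by agent and cell, and let $|Z|$ be their total. Define
$$\ell_i^Z(t)=\lambda_0+R_i(t)+\frac1p\sum_{\text{retained }(j,u)}A_{ij}\bar\phi(t,u).$$
This schedule depends on $\omega$ only through $Z$. Under the sampling, $\ell^Z_i(t)$ has mean $\bar\lambda_i(t)$ and variance at most $\varepsilon_N\phi(0)\bar\lambda_i(t)/p$. From
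$$\log\frac\lambda\ell\le\frac{\bar\lambda-\ell}{\ell}=\frac{\bar\lambda-\ell}{\bar\lambda}+\frac{(\bar\lambda-\ell)^2}{\bar\lambda\ell}$$
we get $E_Z\log(\lambda_i/\ell_i^Z)\le\varepsilon_N\phi(0)/(p\lambda_0)$.

The likelihood ratio of the two point processes is
$$\log\frac{dP}{dP^\ell}(\omega)=\sum_{\text{flips }(i,t)}\log\frac{\lambda_i(t)}{\ell_i(t)}+\sum_i\int_0^T(\ell_i-\lambda_i)\gamma_i\,dt .$$
Hence, for any $\vartheta>0$,
$$E_Z\Big[\log\frac{dP}{dP^{\ell^Z}}(\omega)+\vartheta|Z|\Big]\le N\delta,\qquad\delta=M\Big[\frac{\varepsilon_N\phi(0)}{p\lambda_0}+\frac{\phi(0)T}n+\vartheta p\Big].$$
For each $\omega$, some array with $|Z|\le MN$ makes the bracket at most $N\delta$. On the set of trajectories under consideration we therefore have
$$dP\le e^{N\delta}\sum_{|Z|\le MN}e^{-\vartheta|Z|}\,dP^{\ell^Z}.$$
The sum of the weights $e^{-\vartheta|Z|}$ is at most $(1-e^{-\vartheta})^{-Nn}$. Choose $n$ large, then $\vartheta$ large, then $p$ small. For large $N$ the total factor is at most $e^{\eta N}$. One can take $M'=\lambda_0+M+M\phi(0)/p$. ∎

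Applied over an exponentially long time, the factor $e^{\eta N}$ would accumulate. We avoid this by showing that, inside the well, any schedule erases the influence of the past in bounded time. Fix $\Delta'\in(0,\Delta)$. Let $\mathcal W'$ be the compact set $\mathcal W\cap\{F\le F(m_-)+\Delta'\}$, and let $\Omega=\{\mathbf s:m(\mathbf s)\in\mathcal W'\}$.

**Lemma 4.** *For each $\eta>0$ there is $D$ such that, for large $N$, all schedules and all $\mathbf s,\mathbf s'$,*
$$P^\ell_{\mathbf s}\big(\mathbf s_t\in\Omega\text{ for }t\le D,\ \mathbf s_D=\mathbf s'\big)\le3e^{\eta N}\pi(\mathbf s')/\mathcal Z .$$

*Proof.* Put $u=e^{\eta N}/\mathcal Z\ge1$. Write $\mathbf s^i$ for $\mathbf s$ with $i$ flipped, $\|\cdot\|_2$ for the norm of $L^2(\pi)$, and
$$\mathcal E(f)=\tfrac12\sum_{\mathbf s,i}\pi(\mathbf s)\gamma_i(\mathbf s)\,[f(\mathbf s)-f(\mathbf s^i)]^2 .$$
We first show that, for some $c>0$,
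$$\mathcal E(f)\ge cN\|f\|_2^2\qquad\text{if }\operatorname{supp}f\subset\Omega,\quad\pi(\operatorname{supp}f)\le1/u.\tag{8}$$

Take finitely many Lipschitz functions $\chi_l(m)$ with $\sum\chi_l^2=1$ and supports of diameter at most $\rho$. A flip changes $m$ by $O(1/N)$, so
$$\sum_l\mathcal E(\chi_lf)\le2\mathcal E(f)+C_\rho N^{-1}\|f\|_2^2 .$$
It suffices to prove (8), for one small $\rho$, when $\|f\|_2=1$ and $|m(\mathbf s)-a|\le\rho$ on $\operatorname{supp}f$ for some $a\in\mathcal W'$.

In this situation $\pi_a(\operatorname{supp}f)\le e^{-c_1N}$, with $c_1>0$ independent of $a$ and of all sufficiently small $\rho$. For $a$ in a small fixed neighborhood of $m_-$ this follows from (4), which gives the bound $e^{-\eta N/2}$. On the rest of $\mathcal W'$, Lemma 1 shows that $|\tanh\bar h(a)-a|$ is bounded below, and Hoeffding's inequality applies.

Put $\psi=f\sqrt\pi$. By reversibility,
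$$\mathcal E(f)=\tfrac12\sum_{\mathbf s,i}\Big[\psi(\mathbf s)\sqrt{\gamma_i(\mathbf s)}-\psi(\mathbf s^i)\sqrt{\gamma_i(\mathbf s^i)}\Big]^2 .$$
Let $\mathcal E_a$ be the same expression with the fields frozen at $\bar h(a)$. Since $\sqrt{\gamma_i}$ is Lipschitz in the field, admissibility gives
$$\mathcal E_a\le2\mathcal E(f)+(C\rho^2+o(1))N .$$
Now $\mathcal E_a$ is the heat-bath Dirichlet form of $g=\psi/\sqrt{\pi_a}$ for the product measure $\pi_a$. For product measures with means bounded by $\tanh H$, the logarithmic Sobolev inequality [18] bounds this form below by $c_H\operatorname{Ent}(g^2)$, with $c_H>0$ independent of $N$. By Jensen's inequality,
$$\mathcal E_a\ge c_H\log\frac1{\pi_a(\operatorname{supp}f)}\ge c_Hc_1N .$$
Choosing $C\rho^2\le c_Hc_1/2$ proves (8).

Let $f_t$ be the $\pi$-density of the process started at $\mathbf s$ and killed on leaving $\Omega$. Then $\pi(f_t)\le1$, so (8) applies to $(f_t-u)_+$. Truncation does not increase $\mathcal E$, and $(f-u)_+^2\ge f^2-2uf$ for $f\ge0$. Therefore
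$$\frac d{dt}\|f_t\|_2^2\le-2\lambda_0\mathcal E(f_t)\le-2\lambda_0cN\big(\|f_t\|_2^2-2u\big).$$
Since $\|f_0\|_2^2\le e^{CN}$, we get $\|f_{D/2}\|_2^2\le3u$ for a fixed $D$. By reversibility, the probability in the lemma divided by $\pi(\mathbf s')$ is the inner product of two such densities, the second started at $\mathbf s'$ with the schedule reversed. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of the lower bound in Theorem 1.* Let $\partial\Omega$ be the set of configurations in $\Omega$ with a neighbor outside $\Omega$. On it $F\ge F(m_-)+\Delta'-o(1)$, so $\pi(\partial\Omega)/\mathcal Z\le e^{-N\Delta'+o(N)}$. Under a schedule with $\sum\ell_i\le M'N$, the process started from $\pi$ jumps out of $\Omega$ at mean rate at most $M'N\pi(\partial\Omega)$.

For $n\ge0$, let $G_n$ be the event that the game stays in $\Omega$ during $[n,n+D]$ and leaves it during the next unit of time. Choose $M$ from (6) and (7), for windows of length $D+1$. Condition on the past at time $n$ and apply Lemmas 3 and 4. For large $N$, uniformly in $n$,
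$$P(G_n)\le2e^{-N\Delta}+3e^{2\eta N}M'N\,\pi(\partial\Omega)/\mathcal Z\le e^{-N(\Delta'-3\eta)} .$$
For small $\eta$, the probability of leaving $\Omega$ during $[0,D]$ tends to zero by the same argument, with the bound on the initial law in place of Lemma 4. The game must leave $\Omega$ to reach $\mathcal U$. A union bound gives $P(\tau\le e^{N(\Delta'-4\eta)})\to0$. Now let $\eta\downarrow0$ and $\Delta'\uparrow\Delta$. ∎

### 3.3 Transition trajectory and absence of exponential slowdown

Fix an initial configuration $\mathbf s_0$ and an inherited activity with $\sum_iR_i\le MN$. A *plan* is a path $y(t)\in[-1,1]^N$ with $y(0)=\mathbf s_0$, together with bounded fluxes $q_i^\pm(t)\ge0$ such that $\dot y_i=2(q_i^+-q_i^-)$. It generates the schedule
$$\ell_i(t)=\lambda_0+R_i(t)+\sum_jA_{ij}\int_0^t\phi(t-u)(q_j^++q_j^-)(u)\,du\tag{9}$$
and the natural fluxes
$$\hat q_i^\pm=\tfrac14\ell_i(1\mp y_i)(1\pm\tanh h_i(y)).$$
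Put $y_*=\frac12(1+\tanh H)$. Our plans consist of pieces of three kinds.

* A *descent* has $q^\pm=\hat q^\pm$, so that
$$\dot y_i=\ell_i\,(\tanh h_i(y)-y_i).\tag{10}$$
* An *ascent* has $q^\pm=\hat q^\mp$ and stays in $[-y_*,y_*]^N$. It solves (10) with the opposite sign.
* A *shift of size $\kappa\le1$* moves linearly in time $\kappa$ to a point of $[-y_*,y_*]^N$ at $\|\cdot\|$-distance at most $\kappa$. For each $i$, at most one of $q_i^\pm$ is nonzero.

Along a descent $F_N$ decreases, and along an ascent it increases. In both cases
$$|\dot F_N|=\frac1N\sum_i\ell_i(\tanh h_i-y_i)(h_i-\operatorname{artanh}y_i)\ge\frac1N\sum_i\ell_i(\tanh h_i-y_i)^2 .\tag{11}$$

**Lemma 5.** *Let $\nu<2$ and $\varepsilon_N\to0$. For a plan with at most $n$ pieces and duration at most $T$, there is a law $Q$ under which the agents are independent with means $y_i(t)$, and whose relative entropy with respect to the game satisfies*
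$$\frac1N\mathcal H(Q|P)\le\sum_{\rm ascents}(\text{increase of }F_N)+C\sum_{\rm shifts}\kappa\log\frac2\kappa+o(1).$$
*The constant $C$ depends on $M$ and $n$ but not on $T$. The error is uniform for fixed $M,n,T$.*

*Proof.* We first bound $\bar\ell=N^{-1}\sum\ell_i$. On descents and ascents,
$$q_i^++q_i^-=\tfrac12\ell_i(1-y_i\tanh h_i)\le\tfrac12\ell_i+\tfrac18\ell_i(\tanh h_i-y_i)^2 .$$
By (11), the last term averaged over $i$ has bounded time integral on each piece. A shift carries total flux at most 1 per agent. Thus (9) gives $\sup\bar\ell\le\lambda_0+M+Cn+\frac\nu2\sup\bar\ell$. Hence $\bar\ell\le C$, independently of $T$.

Under $Q$, let agent $i$ jump to $\pm1$ at rate $2q_i^\pm/(1\mp y_i)$. These rates lie in $[c\ell_i,C\ell_i]$ on descents and ascents, and are at most $C/\kappa$ on shifts. The means are $y_i(t)$, and (9) gives $E_Q\lambda_i=\ell_i$.

For a deterministic function $f$ with $|f|\le\phi(0)$ we claim that
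$$\operatorname{Var}_Q\int f\,dK_j\le C\Big(1+\int\ell_j\Big).$$
It suffices to check this on each piece. A shift contains at most one flip of $j$. On the other pieces, the martingale part has variance at most $C\int\ell_j$. The random part of the compensator is $\int\beta s_j\,dt$, with a deterministic $|\beta|\le C\ell_j$. Its variance obeys the same bound, because $|\operatorname{Cov}(s_j(u),s_j(t))|\le\exp(-c\int_u^t\ell_j)$. This proves the claim. By independence,
$$\sum_i\operatorname{Var}_Q\lambda_i(t)\le C\varepsilon_NN(1+T),\qquad E_Q|h_i(\mathbf s_t)-h_i(y(t))|\le\big(H\max|J_{ij}|\big)^{1/2}.\tag{12}$$

Writing $r_i$ for the current flip rate under $Q$, we have
$$\mathcal H(Q|P)=E_Q\sum_i\int\Big[r_i\log\frac{r_i}{\lambda_i\gamma_i}-r_i+\lambda_i\gamma_i\Big]dt .$$
On a shift the integrand is at most $r_i\log(C/\kappa)+\lambda_i$. This contributes at most $CN\kappa\log(2/\kappa)$.

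On the other pieces, replace $\lambda_i$ by $\ell_i$ and $h_i(\mathbf s)$ by $h_i(y)$. Since $r_i\le C\ell_i$ and $\lambda_i\ge\lambda_0$, the original integrand exceeds the new one by at most
$$C\big[\,|\lambda_i-\ell_i|+(\lambda_i-\ell_i)^2+\ell_i|h_i(\mathbf s)-h_i(y)|\,\big].$$
By (12) the total expected error is $o(N)$. The new integrand has mean
$$\sum_\pm\big[q_i^\pm\log(q_i^\pm/\hat q_i^\pm)-q_i^\pm+\hat q_i^\pm\big].$$
This vanishes on a descent. On an ascent it equals $\dot y_i(\operatorname{artanh}y_i-h_i(y))$, whose sum over $i$ is $N\dot F_N$. ∎

**Lemma 6.** *Let $\nu<2$ and $\varepsilon_N\to0$. For all $M,\eta>0$ there is $T\ge1$ such that, for large $N$, the game reaches $\mathcal U$ by time $T$ with probability at least $e^{-N(\Delta+\eta)}$. This holds for every initial configuration and every inherited activity with $\sum_iR_i\le MN$.*

*Proof.* We use three properties of (10). They hold for large $N$, uniformly over all schedules.

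(a) For each $\kappa>0$, every solution comes within distance $\kappa$ of an equilibrium in a bounded time. Indeed, (11) gives a time $t\le D$ at which $\|\tanh h(y)-y\|^2\le C/D$. At that time $y$ and $m(y)$ are both close to $\tanh\bar h(m(y))$. By compactness they are close to an equilibrium if $D$ is large.

(b) Let the solution start at a fixed $x\in[-1,1]^k$. By (5), $F(m(y(t)))\le F(x)+o(1)$. So for small $\kappa$, the equilibrium $a$ reached in (a) satisfies $F(a)\le F(x)$. If $F(x)<F^*$, then $m(y(t))$ and $a$ lie in the same component of $\{F<F^*\}$ as $x$.

(c) If $x\in\mathcal W$, then for each $\kappa>0$ there is $D$ such that $\|y(D)-m_-\|\le\kappa$. Indeed, by (a), (b) and Lemma 1, the solution passes as close to $m_-$ as we wish in bounded time. From then on $F_N$ exceeds $F(m_-)$ by as little as we wish. Since $m(y)\in\mathcal W$, the claim follows from (5).

*Choice of points.* Fix a small $\kappa_0$. For each equilibrium $a$ that is not a local minimum, choose $a'$ within $\kappa_0$ of $a$ with $F(a')<F(a)$. If $F(a)<F^*$, take $a'$ in the component of $a$. By Lemma 1, choose $z_-\in\mathcal W$ and $z_+$ in another component of $\{F<F^*\}$, both within $\kappa_0$ of $z$. All these points lie in $[-y_*,y_*]^k$. Take $\kappa\le\kappa_0$ so small that (b) applies to each of them. All shifts below have size $2\kappa_0$.

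*The plan.* Descend until $y$ is within $\kappa$ of an equilibrium $a$. Such a descent exists, because (9) and (10) form a locally Lipschitz Volterra system whose solutions are bounded on finite intervals. Then proceed as follows.

* If $a$ is a local minimum other than $m_-$, stop.
* If $a$ is not a local minimum, shift to $a'$ and descend again.
* If $a=m_-$, make a shift followed by an ascent ending at $z_-$. Then shift to $z_+$ and descend again.

*Existence of the ascent.* Suppose that $\|y(t_1)-m_-\|\le\kappa$. Put $t_2=t_1+2\kappa_0$ and $t_3=t_2+D$, with $D$ from (c) for $x=z_-$. Let $\ell^0$ be the right side of (9) with only the fluxes before $t_1$ included. Put $L=\max_i\sup\ell^0_i+1/(2\kappa_0)$, which may depend on $N$. Consider the closed convex set of continuous $v:[t_1,t_3]\to\mathbb R^N$ with
$$0\le v_i(t)\le L\big(e^{\phi(0)(t-t_1)}-1\big).$$

Given $v$, put $\ell=\ell^0+v$ and solve the ascent equation backward from $y(t_3)=z_-$. In reversed time this is (10). The solution therefore stays in $[-y_*,y_*]^N$, and $\|y(t_2)-m_-\|\le\kappa$ by (c). Join $y(t_1)$ to $y(t_2)$ by a shift. With the resulting fluxes define
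$$v_i'(t)=\sum_jA_{ij}\int_{t_1}^t\phi(t-u)(q_j^++q_j^-)(u)\,du .$$
Since $q_j^++q_j^-\le L+v_j$, the map $v\mapsto v'$ preserves the convex set. It is continuous, and its image is equicontinuous because $\phi$ is integrable. Schauder's theorem gives a fixed point. At a fixed point (9) holds, as required.

*Cost.* By (b), the successive values $F(a)$ strictly decrease, except across the ascent. After the ascent, all equilibria reached lie in the component of $z_+$. So there is at most one ascent, and the number of pieces is bounded in terms of the number of equilibria alone. The duration is at most some $T\ge1$ independent of $N$.

By (5), the ascent raises $F_N$ by at most $\Delta+o(1)$. For small $\kappa_0$, Lemma 5 gives $\mathcal H(Q|P)\le N(\Delta+\eta/2)$. Let $G$ be the event that $m(\mathbf s)\in\mathcal U$ at the end of the plan. For small $\kappa$, independence gives $Q(G)\to1$. The entropy inequality
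$$\log P(G)\ge-\frac{\mathcal H(Q|P)+\log2}{Q(G)}$$
completes the proof. ∎

*Proof of the upper bound in Theorem 1.* By (7) we can choose $M$, independently of $T\ge1$, with the following property. With probability at least $1-e^{-n}$, at least half of the times $0,T,\dots,(n-1)T$ satisfy $\sum_i\lambda_i\le MN$. Take $T$ from Lemma 6 and apply that lemma at each such time. We obtain
$$P(\tau>nT)\le e^{-n}+\big(1-e^{-N(\Delta+\eta)}\big)^{n/2}.$$
Hence $E\tau\le CTe^{N(\Delta+\eta)}$. Together with Markov's inequality and the lower bound, this proves Theorem 1. ∎

The sign condition on $\bar J$ was used only for the first claim of Lemma 1. Theorem 1 thus also holds with couplings of both signs whenever $m_-$ is the only equilibrium in its well.

### 3.4 Exponential acceleration on sparse networks

On a sparse network an agent that flips excites its neighbors, whose flips excite it in return. A recent deviation from a preferred strategy is therefore corrected sooner than in the Poisson game. We first show that this shifts the average strategy.

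**Lemma 7.** *Under the assumptions of Theorem 2, there are $t_*,\eta>0$, $p\in(0,\frac12)$ and sets $V_1$ of size $\lfloor N/2\rfloor$ with the following property. Let each initial choice and each revision give $-1$ independently, with probability $p$ in $V_1$ and $\frac12$ elsewhere. Then, for large $N$,*
$$Em_1(t_*)\ge1-2p+5\eta .$$

*Proof.* Put $e_i=A_{ii}+\sum_{j\notin V_1}A_{ij}A_{ji}$. For a uniformly random $V_1$, the sum $\sum_{i\in V_1}e_i$ has mean at least $\frac14\sum A_{ij}A_{ji}$. Fix $V_1$ with $\sum_{i\in V_1}e_i\ge cN$. Choose $t_0>0$ with $\phi_0=\phi(3t_0)>0$, and put $t_*=3t_0$. Constants below do not depend on $p$.

Let $\xi_j$ be independent stationary chains on $\{0,1\}$, resampled at rate one, where the value 1 represents the strategy $-1$. Let $Y_j$ count the flips of $\xi_j$. By the time change representation [16, Ch. 6], agent $j$ is described by $\xi_j(\Lambda_j(t))$, where
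$$\Lambda_j(t)=\lambda_0t+\sum_lA_{jl}\int_0^t\phi(t-u)\,Y_l(\Lambda_l(u))\,du .\tag{13}$$
Fix $i\in V_1$, and let $\Lambda^0$ solve (13) with $Y_i$ replaced by zero. Then $\Lambda^0$ is independent of $\xi_i$. Both solutions are increasing limits of Picard iterates, so $\Lambda\ge\Lambda^0$. Given all other chains, $\Lambda_j(t)$ and $\Lambda^0_j(t)$ are stopping times for $\xi_j$. They are integrable by (3). With $\sigma=\Lambda_i(t_*)$ and $\sigma^0=\Lambda_i^0(t_*)$, Dynkin's formula gives
$$E\xi_i(\sigma)=p+p\,E(\sigma-\sigma^0)-E\int_{\sigma^0}^{\sigma}\xi_i(x)\,dx .\tag{14}$$

For $l\ne i$, optional stopping gives $E[Y_l(\Lambda_l)-Y_l(\Lambda_l^0)]\le E[\Lambda_l-\Lambda_l^0]$. Also $EY_i(\Lambda_i)\le p+2pE\Lambda_i\le Cp$ up to time $t_*$. Gronwall's inequality in (13) then yields $E(\sigma-\sigma^0)\le Cp$.

To bound the last term of (14), let $G_i$ be the event that $\xi_i$ starts at 0, jumps before time $\lambda_0t_0$, and then stays at 1 until a large time $M$. We have $P(G_i)\ge c_Mp$. On $G_i$, equation (13) gives $\Lambda_j(u)\ge\Lambda_j^0(u)+\phi_0t_0A_{ji}$ for $u\in[2t_0,3t_0]$. Using (13) once more, on $G_i$ we get $\sigma-\sigma^0\ge X_i$, where
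$$X_i=\phi_0t_0A_{ii}+\phi_0\sum_{j\notin V_1}A_{ij}\int_{2t_0}^{3t_0}\Big[Y_j\big(\Lambda_j^0(u)+\phi_0t_0A_{ji}\big)-Y_j\big(\Lambda_j^0(u)\big)\Big]du .$$
For $j\notin V_1$, the process $Y_j$ is Poisson with rate $\frac12$. Each bracket is therefore a Poisson variable with mean $\phi_0t_0A_{ji}/2$. Consequently $EX_i\ge ce_i$ and $EX_i^2\le C$. The pair $(\sigma^0,X_i)$ is independent of $\xi_i$, and $\sigma^0\ge\lambda_0t_0$. Hence
$$E\int_{\sigma^0}^\sigma\xi_i\,dx\ge P(G_i)\,E[X_i;\ \sigma^0+X_i\le M],\qquad E[X_i;\ \sigma^0+X_i\le M]\ge ce_i-CM^{-1/2}.$$
Fix $M$ large and average (14) over $i\in V_1$. The average is at most $p+Cp^2-c'p$, with $c'>0$. A small $p$ gives the claim. ∎

*Proof of Theorem 2.* We couple $V_1$ to a small bistable community that amplifies this shift. Take $V_1,t_*,p,\eta$ from Lemma 7, and put $T=t_*+2/\lambda_0$. By (3) and Markov's inequality, there is $t_1\in(0,2/\lambda_0)$ such that, in any game, $m_1$ varies by more than $\eta$ on $[t_*,t_*+t_1]$ with probability at most $\eta/4$. Set
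$$\zeta=1-e^{-\lambda_0t_1},\qquad g_1=\frac3{2\eta},\qquad g_3=\frac{2+2g_1}\zeta .$$
Since $5\eta\le2p<1$, we have $g_3\ge4/\zeta$.

We choose $L$ large and then $\alpha>0$ small. Let $V_3$ consist of $\lfloor\alpha N\rfloor$ agents outside $V_1$, and let $V_2$ be the rest. Put $m_-=(1-2p,\,0,\,-\tanh L)$ and $u=m-m_-$. Define the game by
$$\bar h_1=\operatorname{artanh}(1-2p)+2\alpha Lg_1u_3,\qquad\bar h_2=0,\qquad\bar h_3=L(-1+g_1u_1+g_3u_3).$$
Thus $\bar J_{13}=\bar J_{31}=2Lg_1$ and $\bar J_{33}=Lg_3/\alpha$, and the other entries vanish. We take $J_{ij}=\bar J_{c(i)c(j)}/N$ for $i\ne j$.

*The landscape.* For fixed $m_3$, the function $F$ is strictly convex in $(m_1,m_2)$. Its minimum over these variables has $m_3$-derivative
$$\alpha\big[\operatorname{artanh}m_3+L-Lg_3u_3+O(\alpha)\big],$$
with the error bounded in $C^1$ and vanishing at $u_3=0$. Without the error, the bracket has at most three zeros counted with multiplicity. For large $L$ it has a zero with positive slope at $u_3=0$, is negative at $m_3=0$, and tends to $+\infty$ as $m_3\to1$. So it has three simple zeros, two negative and one positive. This persists for small $\alpha$. The game is therefore admissible, with two minima separated by a saddle at which $m_3<0$. In particular $\{m_3>0\}$ is a target for $m_-$.

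*The shift of $m_1$.* Couple this game with that of Lemma 7, using the same Poisson measures and the same initial strategies outside $V_3$. Call a revision *faulty* if it belongs to $V_3$, occurs in only one game, or has different outcomes in the two games. A non-faulty revision makes the agent's two strategies agree. Hence the number of unmatched flips is at most twice the number of faulty revisions.

Let $Ne(t)$ be the expected number of faulty revisions by time $t\le t_*$. By (2) and (3),
$$e'(t)\le2\phi(0)e(t)+C\alpha(1+Lg_1),$$
with $C$ independent of $L$ and $\alpha$. For small $\alpha$, Lemma 7 then gives $Eu_1(t_*)\ge4\eta$. As $u_1\le1$, we get $P(u_1(t_*)\ge3\eta)\ge\eta$. So with probability at least $3\eta/4$ we have $u_1\ge2\eta$ throughout $[t_*,t_*+t_1]$.

*The transition.* Take $L$ so large that $g_3(1-\tanh L)\le1$. Then $\bar h_3\ge L$ whenever $u_1\ge2\eta$ or $u_3\ge\zeta$. Call a revision in $V_3$ a *mistake* if it gives $-1$ while $\bar h_3\ge L$. By (3), the expected number of mistakes before $T$ is at most $Ce^{-2L}|V_3|$. For large $L$ there are at most $\zeta|V_3|/8$ mistakes, except with probability $\eta/4$.

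Each agent's revisions include those of an independent Poisson clock of rate $\lambda_0$. So with probability tending to one, a fraction at least $3\zeta/4$ of $V_3$ revises during $[t_*,t_*+t_1]$, and a fraction at least $3/4$ revises during $[t_*,T]$.

All these events hold together with probability at least $\eta/2-o(1)$. On their intersection, $\bar h_3\ge L$ during $[t_*,t_*+t_1]$. From then on, as long as this inequality has held, a fraction at least $5\zeta/8$ of $V_3$ plays $+1$. This gives $u_3\ge5\zeta/4-(1-\tanh L)\ge\zeta$, so the inequality persists until $T$. At time $T$, a fraction at least $3/4-1/8$ of $V_3$ plays $+1$. Hence $\tau\le T$. ∎

### 3.5 Pre-exponential factor for a common activity rate

When $A_{ij}=1/N$, spillover only changes the clock of the Poisson game. Let
$$\bar\gamma=\tfrac12\sum_c\alpha_c(1-m_{-,c}^2)$$
be the mean flip probability at $m_-$.

**Theorem 3.** *Consider an admissible game with $A_{ij}=1/N$ and $\bar\gamma\nu<1$. Suppose that $m_-$ is the unique minimizer of $F$ outside $\mathcal U$. The game and its Poisson version can be coupled so that their transition times satisfy*
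$$\frac{\tau_{\rm P}}{\tau}\to\frac1{1-\bar\gamma\nu}\quad\text{in probability.}$$

*Proof.* Run a Poisson game with unit activity. Let $Y(x)$ be its number of flips by time $x$, and $S$ its transition time. Then $\tau_{\rm P}=S/\lambda_0$. The game with spillover is this process read at time
$$\Lambda(t)=\lambda_0t+\frac1N\int_0^t\phi(t-u)\,Y(\Lambda(u))\,du,\tag{15}$$
so $\Lambda(\tau)=S$. Theorem 1 with $\phi=0$ gives $N^{-1}\log S\to\Delta$.

Fix $\epsilon>0$. For large $N$, the intensity of $Y/N$ is within $\epsilon$ of $\bar\gamma$ while $m$ is in a small neighborhood of $m_-$. Condition the initial law as described after (4). By invariance of $\pi$, the probability of being outside both this neighborhood and $\mathcal U$ at any given time is at most $e^{-cN}$, for some $c\in(0,\Delta)$. With probability tending to one, the time spent there before $e^{N(\Delta+c/4)}$ is then at most $e^{N(\Delta-c/2)}$. On the same interval, Doob's inequality bounds the martingale part of $Y/N$ by $O_P(e^{N(\Delta+c/4)/2})$. Both bounds are negligible compared with $S$. Since $\epsilon$ is arbitrary,
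$$\varrho:=\sup_{x\le S}|Y(x)/N-\bar\gamma x|=o_P(S).$$

Let $\Lambda_*$ solve $\Lambda_*=\lambda_0t+\bar\gamma\,\phi*\Lambda_*$. Its Neumann series shows that $\Lambda_*(t)/t\to\lambda_0/(1-\bar\gamma\nu)$. By (15), $|\Lambda-\Lambda_*|\le\nu\varrho/(1-\bar\gamma\nu)$ on $[0,\tau]$. Thus $\Lambda_*(\tau)/S\to1$ and $\tau\to\infty$, which proves the claim. ∎

For the game of [8] we have $\bar\gamma\nu=(1-m_0^2)/b$, and the limit is
$$\frac{b}{b-1+m_0^2}.$$
This is the formula proposed there. It holds throughout the calm and excited regimes, $b>1-m_0^2$.

Equation (15) also shows that the constant 2 in Theorem 1 cannot be increased. Let $\nu>2$ and $A_{ij}=1/N$, and let a community of fraction $\alpha>2/\nu$ have zero field. In the unit-activity game its flips form a Poisson process of rate $(\alpha/2+o(1))N$. Fix $\gamma'\in(1/\nu,\alpha/2)$. With probability tending to one, $Y(x)/N\ge\gamma'x-\lambda_0/(2\phi(0))$ for all $x$. Then $\Lambda\ge\lambda_0t/2+\gamma'\phi*\Lambda$, so $\Lambda$ grows exponentially and $\tau=O(N)$.

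## 4. Conclusions

For admissible games in the calm regime, the absence of exponential enhancement seen in [8] extends to all bounded non-increasing kernels and to all spillover networks with uniformly small weights. Such networks carry too little information to accelerate a transition exponentially. They cannot delay it exponentially either, because a self-consistent uphill trajectory always exists. On undirected regular networks of bounded degree, agents respond to the echo of their own flips. In a suitable game this effect, however weak, turns an exponentially rare transition into one that occurs in bounded time with positive probability.

Several cases are not covered. In Theorem 2 the payoff network is dense and only the spillover network is sparse, so games in which both coincide with one bounded-degree graph remain open. So do sparse directed networks without reciprocal links, and irregular networks that satisfy the hypothesis of neither theorem. The excited regime and the pre-exponential factor have been treated only for a common activity rate.

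## References

1. L. Blume, S. Durlauf, Equilibrium concepts for social interaction models, *Int. Game Theory Rev.* 5 (2003) 193.
2. J.-P. Bouchaud, Crises and collective socio-economic phenomena: simple models and challenges, *J. Stat. Phys.* 151 (2013) 567.
3. F. den Hollander, O. Jovanovski, Glauber dynamics on the Erdős–Rényi random graph, arXiv:1912.10591.
4. A. Bovier, F. den Hollander, S. Marello, E. Pulvirenti, M. Slowik, Metastability of Glauber dynamics with inhomogeneous coupling disorder, arXiv:2209.09827.
5. A. G. Hawkes, Spectra of some self-exciting and mutually exciting point processes, *Biometrika* 58 (1971) 83.
6. S. Hardiman, N. Bercot, J.-P. Bouchaud, Critical reflexivity in financial markets: a Hawkes process analysis, *Eur. Phys. J. B* 86 (2013) 442.
7. A. Antonov, A. Leonidov, A. Semenov, Self-excited Ising game, arXiv:2005.09735.
8. A. Antonov, A. Leonidov, A. Semenov, Transition between metastable equilibria: applications to binary-choice games, arXiv:2301.01285.
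9. F. Bouchet, J. Reygner, Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes, *Ann. Henri Poincaré* 17 (2016) 3499.
10. B. Nectoux, The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential, arXiv:2612.22087.
11. A. Aleksian, A. Kurtzmann, J. Tugaut, Exit-problem for a class of non-Markov processes with path dependency, arXiv:2306.08706.
12. T. Sagawa, M. Ueda, Generalized Jarzynski equality under nonequilibrium feedback control, *Phys. Rev. Lett.* 104 (2010) 090602.
13. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* 1980–1981, exp. 5.
14. S. Goel, R. Montenegro, P. Tetali, Mixing time bounds via the spectral profile, *Electron. J. Probab.* 11 (2006) 1.
15. M. Freidlin, A. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
16. S. Ethier, T. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.
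17. H. L. Smith, *Monotone Dynamical Systems*, AMS, 1995.
18. P. Diaconis, L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* 6 (1996) 695.
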